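# The Tree Density Barrier: Computational-Statistical Tradeoffs for Dense Graph Properties in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ samples from a $d$-dimensional Gaussian graphical model whose edges have a common known weight $\theta$ and lie among $s$ unknown vertices. We test one property of the graph against another, where the properties are any two fixed, disjoint, closed sets of graphons. One number governs the problem: the least $k\le\infty$ such that densities of trees with at most $k$ edges tell the properties apart. Let $M=\max\{1,s^2/d\}$, and suppose that $s\ge d^{\Omega(1)}$, $\theta=o(1/s)$ and $n\ge\min\{d,s^2\}$. Up to factors $d^{o(1)}$, the information-theoretic threshold for $n\theta^2$ is $\min\{1/s,\,M^{-1-1/k}\}$. For polynomially bounded $n$, and under the non-uniform partite planted clique conjecture, the threshold for polynomial-time tests is $M^{-1-1/k}$. For $s=d^\alpha$, these differ polynomially exactly when $\alpha<(k+1)/(k+2)$. Every value of $k$ occurs. We also show that for $2\le k<\infty$, $\alpha>1/2$ and $n\ge d^2$, the oracle computational model predicts hardness over a range where a polynomial-time test succeeds.

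## 1. Introduction

Combinatorial inference asks whether the dependency graph of a random vector has a given property (Neykov et al., 2019). Lu et al. (2018) asked which topological features of the hypotheses decide whether efficient tests reach the information-theoretic limit. They proposed the weak and strong edge densities, and proved lower bounds in an oracle computational model. Their framework allows both hypotheses to be composite. In their examples, however, the null graph has at most three edges, and their bound for cliques requires $s\ll\sqrt d$.

The question is harder when both hypotheses contain large structures. One may ask whether the graph has three communities or four, or whether it is triangle-free or rich in triangles. Both hypotheses can then be easy to distinguish from pure noise, so a lower bound cannot come from comparing them with noise. We answer the question, at the level of polynomial exponents, for all pairs of separated properties of dense graphs.

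**Our Contribution:** We work with a common known edge weight $\theta=o(1/s)$, with $s\ge d^{\Omega(1)}$ and $n\ge\min\{d,s^2\}$.

First, we define the *tree order* $k$ of a pair of properties and show that it determines both thresholds. The information-theoretic result is unconditional. The computational lower bound covers all polynomial-time tests, and assumes polynomially bounded $n$ and the non-uniform partite planted clique conjecture. For $s=d^\alpha\ge\sqrt d$, some instances are as follows.

| Problem (see §2.1) | $k$ | Efficient threshold for $n\theta^2$ | Gap exactly when |
|---|---|---|---|
| Empty graph vs. clique | $1$ | $(d/s^2)^2$ | $\alpha<2/3$ |
| At most one clique vs. two | $2$ | $(d/s^2)^{3/2}$ | $\alpha<3/4$ |
| At most $r$ cliques vs. $r+1$ | $r+1$ | $(d/s^2)^{(r+2)/(r+1)}$ | $\alpha<\frac{r+2}{r+3}$ |
| Triangle-free vs. many triangles | $\infty$ | $d/s^2$ | $\alpha<1$ |

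In each row, the weak and strong edge densities of the alternatives have orders $1$ and $s$. These two quantities therefore cannot account for the differences between rows.

Second, we locate a failure of the oracle model. Let $2\le k<\infty$, $\alpha>1/2$ and $n\ge d^2$. Polynomially many oracle queries then require $n\theta^2\ge d^{1-o(1)}/s^2$, although counting trees succeeds at a polynomially smaller signal.

The lower bounds rest on a decomposition of any planted graphon model into two parts. The law of the first depends on the graphon essentially only through small tree densities. The second is conditionally centered, and it can be generated from a planted clique instance.

**Related Work:** For a pure-noise null, the rates with $k=1$ are those of submatrix detection (Butucea & Ingster, 2013; Ma & Wu, 2015). More general alternatives to pure noise are treated by Yu et al. (2024), Elimelech & Huleihel (2025) and Choi et al. (2026), whose computational evidence comes from low-degree polynomials.

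Two works are closest to ours.

- Bresler & Jiang (2023) obtain the exponent $3/2$ from partite planted clique, for a planted dense subgraph against a null with matched mean. See also Schramm & Wein (2022).
- Rush et al. (2022) prove low-degree hardness at $d/s^2$ for planted community models in which all tree moments agree, and Skeja et al. (2026) sharpen this. Rush et al. ask for a reduction from planted clique to a planted-versus-planted problem. We give one, from the partite conjecture, for every pair of graphons in a Gaussian matrix model without diagonal entries.

To our knowledge, the full hierarchy and the classification by tree order are new. Equality of all tree densities is known as fractional isomorphism (Dvořák, 2010; Grebík & Rocha, 2022). Statistical queries are also known to be suboptimal for tensor PCA (Dudeja & Hsu, 2021).

We use Gaussian cloning and rejection kernels (Ma & Wu, 2015; Brennan et al., 2018), Bernoulli rotations (Brennan & Bresler, 2020), and the observation of Bresler & Jiang (2023) that centering reduces the norm of a rotation. Our repeated conditioning is in the spirit of Bolthausen (2014). Our treatment of diagonal blocks is related to Brennan et al. (2019), and our rounding step to the signed kernels of Lou et al. (2024).

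**Notation:** A graph $F$ has $v(F)$ vertices and $e(F)$ edges. For a symmetric matrix $a$, let $\hom(F,a)=\sum_{\phi:V(F)\to[d]}\prod_{uv\in E(F)}a_{\phi(u)\phi(v)}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Limits are taken as $d\to\infty$, and $\ell=\log d$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Constants $c,C$ do not depend on $d,s,n,\theta$.

**Organization:** §2 defines the problems and the computational models. §3 states the results. The appendices contain the proofs.

## 2. Background

### 2.1. Combinatorial Inference Problems

Let $\mathcal G(s)$ be the set of graphs on $[d]$ with at most $s$ non-isolated vertices. For $G\in\mathcal G(s)$ with adjacency matrix $A$, we observe $n$ independent samples from $N(0,\Sigma)$, where
$$\Sigma^{-1}=I+\theta A .$$
The parameters $s$ and $\theta>0$ are known. Throughout, for some fixed $c_0>0$,
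$$d^{c_0}\le s\le d,\qquad \theta s\to0,\qquad n\ge\min\{d,s^2\}. \tag{1}$$

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The density of $F$ in $W$ is $t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\,dx$. We identify graphons at cut distance $\delta_\square$ zero, and use the following facts from Lovász (2012).

- The space of graphons is compact under $\delta_\square$.
- The densities of connected graphs are continuous and separate its points.
- A $W$-random graph converges to $W$ in probability as its size grows.
- (Counting lemma.) For symmetric $[0,1]$-valued matrices on $m$ vertices,
$$|\hom(F,a)-\hom(F,a')|\le e(F)\,m^{v(F)-2}\max_{U,V}|1_U^\top(a-a')1_V|.$$

For $G\in\mathcal G(s)$, let $S$ be a set of $s$ vertices containing all its edges, and let $W_G$ be the graphon of $G[S]$. Then $t(F,W_G)=\hom(F,A)/s^{v(F)}$ for connected $F$ with at least one edge.

Fix nonempty, disjoint, closed sets of graphons $\mathcal W_0,\mathcal W_1$ and a constant $\gamma>0$. We test $G\in\mathcal G_0$ against $G\in\mathcal G_1$, where
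$$\mathcal G_b=\{G\in\mathcal G(s):\delta_\square(W_G,\mathcal W_b)\le\gamma\}.$$
The slack $\gamma$ is needed because finite graphs only approximate most graphons. The risk of a test $\psi$ is
$$\mathcal R(\psi)=\sup_{G\in\mathcal G_0}\mathbb P_G(\psi=1)+\sup_{G\in\mathcal G_1}\mathbb P_G(\psi=0).$$

**Structure Detection.** Let $\mathcal W_0=\{0\}$ and $\mathcal W_1=\{W\}$ with $W\ne0$. This is the graphon form of all three examples of Lu et al. (2018).

**Counting Cliques.** Let $\mathcal W_0$ consist of the disjoint unions of at most $r$ cliques. Let $\mathcal W_1$ consist of the disjoint unions of $r+1$ cliques, each of relative size at least $a$. Isolated vertices are allowed, and $a>0$ is a sufficiently small constant depending on $r$.

**Triangle-Freeness.** Let $\mathcal W_0=\{W:t(K_3,W)=0\}$ and $\mathcal W_1=\{W:t(K_3,W)\ge1/8\}$.

### 2.2. Computational Models

Algorithms are randomized. As is customary for reductions to Gaussian problems, they may use real arithmetic and Gaussian sampling. Our hardness assumption is that of Brennan & Bresler (2020) and Bresler & Jiang (2023), in non-uniform form.

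**Conjecture 1 (Partite Planted Clique).** *Fix $\epsilon>0$, and take $K$ known parts of $m=\lceil K^{1+\epsilon}\rceil$ vertices each. Under the null, the graph is $G(Km,1/2)$. Under the alternative, a clique is added on one uniformly chosen vertex from each part. Every polynomial-time algorithm with polynomial advice has distinguishing advantage $o(1)$ as $K\to\infty$.*

In the oracle model of Lu et al. (2018), an algorithm adaptively submits bounded queries, which we scale to $q:\mathbb R^d\to[-1,1]$. The oracle may return any number within a tolerance of $\mathbb E_Gq$. For a fixed tail probability, their tolerance is at least
$$c\max\Big\{1/n,\ \sqrt{(1-(\mathbb E_Gq)^2)/n}\Big\}. \tag{2}$$

## 3. Main Results

### 3.1. A General Lower Bound

**Definition 2 (Tree Order).** *The tree order of $(\mathcal W_0,\mathcal W_1)$ is the least $k\ge1$ with the following property: for all $W_0\in\mathcal W_0$ and $W_1\in\mathcal W_1$, some tree $T$ with at most $k$ edges has $t(T,W_0)\ne t(T,W_1)$. If there is no such integer, then $k=\infty$.*

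Thus $k=1$ means that edge density alone separates the hypotheses. With $1/\infty=0$, put
$$M=\max\{1,s^2/d\},\qquad \tau_{\rm comp}=M^{-1-1/k},\qquad \tau_{\rm stat}=\min\{1/s,\tau_{\rm comp}\}.$$

**Theorem 3.** *Assume (1), and fix $\gamma,\delta>0$.*

*(i) If $n\theta^2\le d^{-\delta}\tau_{\rm stat}$, then every sequence of tests has $\liminf\mathcal R(\psi)\ge1$.*

*(ii) Suppose that Conjecture 1 holds and $n\le d^{O(1)}$. If $n\theta^2\le d^{-\delta}\tau_{\rm comp}$, then every polynomial-time test has $\liminf\mathcal R(\psi)\ge1$.*

The proof is in §B, and we outline it here. Choose $W_0,W_1$ that agree on trees with fewer than $k$ edges. It suffices to study a Gaussian matrix with means proportional to $W_b(x_i,x_j)$, where the $x_i$ are hidden vertex labels.

We reveal a noisy copy of the part of this matrix that is linear in each label. The labels remain independent given what is revealed. We then recenter at their posterior laws and repeat. After a bounded number of rounds, the matrix is the sum of a revealed part, a centered quadratic part, and noise.

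The revealed part plus noise has asymptotically the same law under both hypotheses. The quadratic part is statistically invisible below $\tau_{\rm stat}$. Below $\tau_{\rm comp}$, detecting it would solve planted clique.

**Proposition 4.** *The tree order is $1$ for structure detection, $r+1$ for counting cliques, and $\infty$ for triangle-freeness.*

See §A for the proof.

### 3.2. Upper Bounds

Let $\hat\Sigma$ be the sample second moment matrix, and let $\hat\Xi=(I-\hat\Sigma)/\theta$. Each test below estimates finitely many densities $t(F,W_G)$ and selects the nearer hypothesis.

**The Tree Test.** Split the sample into $k$ equal parts, giving $\hat\Xi^{(1)},\dots,\hat\Xi^{(k)}$. For a tree $T$ with edges $u_1v_1,\dots,u_jv_j$, where $j\le k$, estimate its density by
$$s^{-v(T)}\sum_{\phi:V(T)\to[d]}\ \prod_{i\le j}\hat\Xi^{(i)}_{\phi(u_i)\phi(v_i)}. \tag{3}$$

The other three tests construct a matrix $\hat A$ and use $\hom(F,\hat A)/s^{v(F)}$.

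**The Entrywise Test.** Round each entry of $\hat\Xi$ to $\{0,1\}$.

**The Spectral Test.** Minimize $\|a-\hat\Xi\|$, to additive error one, over symmetric $[0,1]$-valued matrices with row sums at most $s$ and total sum at most $s^2$. Keep the rows and columns whose sums are at least $\beta s$, for a small constant $\beta$.

**The Scan Test.** Minimize $\max_{|U|,|V|\le2s}|1_U^\top(\hat A-\hat\Xi)1_V|$ over adjacency matrices of graphs in $\mathcal G(s)$.

All but the scan test run in polynomial time.

**Theorem 5.** *Assume (1), and let $\gamma$ be sufficiently small in terms of $\mathcal W_0,\mathcal W_1$. If $n\theta^2/(\tau_{\rm comp}\log d)\to\infty$, then a polynomial-time test has risk tending to zero. If $n\theta^2/(\tau_{\rm stat}\log d)\to\infty$, then some test has risk tending to zero.*

See §C for the proof. Comparing exponents in Theorems 3 and 5 gives the classification.

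**Corollary 6.** *Assume (1), Conjecture 1, $n\le d^{O(1)}$, and that $\gamma$ is sufficiently small. Let $s=d^{\alpha+o(1)}$. The computational and information-theoretic thresholds differ by a positive power of $d$ if and only if $\alpha<(k+1)/(k+2)$. For $k=\infty$, this reads $\alpha<1$.*

For $s\le\sqrt d$, the thresholds are $1$ and $1/s$ for every $k$, in agreement with Lu et al. (2018).

### 3.3. Comparison with the Oracle Model

**Theorem 7.** *Assume (1), $k\ge2$, $s\ge\sqrt d$ and $n\ge d^2$. Suppose that $n\theta^2\le d^{-\delta}/M$ for a fixed $\delta>0$. For every algorithm that makes $d^{O(1)}$ queries, there is a valid oracle under which its risk is at least $1-o(1)$.*

See §D for the proof. For finite $k\ge2$ and $\alpha>1/2$, the tree test beats this bound by the polynomial factor $M^{1/k}$, up to $d^{o(1)}$. Sampling errors cancel in the sum (3), whereas the errors of an oracle need not.

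## 4. Conclusion

In the regime (1), the tree order determines the information-theoretic exponent for any two separated dense graph properties. Under Conjecture 1, and for polynomial sample sizes, it also determines the computational exponent. Edge density is the first level of this hierarchy. Our results do not cover properties of sparse graphs, unequal edge weights, or $n<\min\{d,s^2\}$.

## A. Proof of Proposition 4

For structure detection, the edge densities differ. For triangle-freeness, the balanced complete bipartite graphon and the constant graphon $1/2$ both give every tree $T$ the density $2^{-e(T)}$.

A union of cliques of relative sizes $x_i$ gives every tree with $j\ge1$ edges the density $p_{j+1}(x)=\sum_ix_i^{j+1}$. Take distinct positive $x_1,\dots,x_r$ with sum below one. The Jacobian of $(p_2,\dots,p_{r+1})$ at $x$ is a rescaled Vandermonde matrix, so it is invertible. For small $a$, there is therefore an $x'$ near $x$ with $p_j(x')+a^j=p_j(x)$ for $2\le j\le r+1$. The size vectors $x$ and $(x',a)$ show that $k\ge r+1$.

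Conversely, let $x$ have at most $r$ positive entries and let $y$ have $r+1$. The function $f(u)=\#\{i:y_i>u\}-\#\{i:x_i>u\}$ is positive near zero and vanishes for large $u$. It is integer-valued, with total variation at most $2r+1$ on $(0,\infty)$, so it changes sign at most $r$ times. Hence some polynomial $P$ of degree at most $r$ has $\int_0^\infty uP(u)f(u)\,du>0$. This integral is a linear combination of the differences $p_j(y)-p_j(x)$ for $2\le j\le r+2$. Thus $k\le r+1$. ∎

## B. Proof of Theorem 3

We use hypercontractivity (O'Donnell, 2014): a polynomial $f$ of degree $j$ in independent signs or Gaussians satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$. Distances between laws are in total variation.

### B.1. Reduction to a Matrix Model

If $s^2<d$, place the graph on the first $s^2$ coordinates and append independent standard normal coordinates. This changes neither $M$ nor the meaning of polynomial time. We may therefore assume $\sqrt d\le s\le d\le n$, and also $\delta\le1$.

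If $k=\infty$, replace it by an integer at least $2/\delta$ and then halve $\delta$. This is allowed because $M\le d$. In all cases, there are $W_b\in\mathcal W_b$ that agree on all trees with fewer than $k$ edges.

Let $\tau=\tau_{\rm stat}$ in part (i) and $\tau=\tau_{\rm comp}$ in part (ii). Set
$$L=\lceil40/\delta\rceil,\quad \rho=\frac{s-s^{2/3}}d,\quad \lambda^2=d^{-\delta/2}\tau,\quad \kappa=d^{-\delta/8},\quad \eta=\kappa M^{-1/(2k)}.$$
Then $\lambda\ge d^{-2}$, and
$$\lambda\rho\sqrt d\le\kappa\eta,\qquad \rho\sqrt d\,\eta^k\le\kappa^k,\qquad (\theta s)^2\le d^{-\delta}. \tag{4}$$

The prior under hypothesis $b$ is as follows. Independently, each label $x_i$ is uniform on $[0,1]$ with probability $\rho$, and equals a symbol $*$ otherwise. Put $W_b(*,\cdot)=0$, and join $i,j$ independently with probability $W_b(x_i,x_j)$. With probability $1-o(1)$, between $s-2s^{2/3}$ and $s$ labels differ from $*$, and $G\in\mathcal G_b$.

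Let $P_b$ be the law of
$$Y_{ij}=\lambda W_b(x_i,x_j)+\sqrt{2L+1}\,Z_{ij},\qquad i<j,$$
where $Z$ always denotes an independent standard Gaussian array.

**Lemma 8.** *There is a map, independent of $b$ and computable in time polynomial in $n$ and $d$, that sends $P_b$ to within $o(1)$ of the law of the $n$ samples under the prior conditioned on $\mathcal G_b$.*

*Proof.* Let $\lambda_1=10\theta\sqrt{2Ln}$, so that $\lambda_1/\lambda\le Cd^{-\delta/4}$. We first produce $\lambda_1A+Z$, and then run a Gibbs sampler.

*Rounding.* Let $\varphi$ be the standard normal density, and set
$$h(z)=\big(e^{\lambda_1(z-\lambda_1/2)}-1\big)1\{|z-\lambda_1/2|\le\ell\},\qquad y=\lambda^{-1}Y_{ij}1\{|Y_{ij}|\le\ell\}.$$
By symmetry $\int\varphi h=0$. Also $|yh|\le2\lambda_1\ell^2/\lambda\le1$. We can thus sample from the density $\varphi(1+yh)$ by rejection.

Given the labels, the mean of $y$ differs negligibly from $w=W_b(x_i,x_j)$. The output is therefore negligibly far from $(1-w)N(0,1)+wN(\lambda_1,1)$. Doing this for all pairs gives $\lambda_1A+Z$ up to negligible error, with $A$ drawn from the prior.

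*Sampling.* Fix $G\in\mathcal G(s)$. Rotate each entry together with $2L-1$ fresh Gaussians and rescale. This gives $2L$ independent variables with law $N(A_{ij},1/(100n\theta^2))$.

Start from a standard Gaussian matrix $X\in\mathbb R^{n\times d}$ and sweep $L$ times through its columns. To update column $j$, take unused copies $\hat a$ of $(A_{ij})_{i\ne j}$ and set
$$X_j\leftarrow-\theta X_{-j}\hat a+N\big(0,\ I_n-X_{-j}X_{-j}^\top/(100n)\big).$$
If $\|X\|\le10\sqrt n$, the new column has law $N(-\theta XA_j,I_n)$ given the past. This is exactly the Gibbs update for $N(0,\Sigma)^{\otimes n}$. It remains to analyze the exact Gibbs chain.

Couple it, using the same noise, to a stationary chain $X^*$ started at $X\Sigma^{1/2}$. Since $n\ge d$, with probability $1-o(1)$ the initial $X$ has norm at most $3\sqrt n$, and $\|X^*\|\le4\sqrt n$ at all steps.

By its power series, $I-\Sigma^{1/2}$ is supported on $S\times S$ and has entries at most $2\theta$ in absolute value. So the columns of $X-X^*$ initially have norm at most $6\theta\sqrt{ns}$, and those outside $S$ always vanish. The largest column norm never increases, and it shrinks by a factor $\theta s$ in each sweep. In particular, $\|X-X^*\|\le6\theta s\sqrt n$, so $\|X\|\le10\sqrt n$ throughout.

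Condition on the two states before the last sweep. By the chain rule, the Kullback–Leibler divergence between the laws of their outputs is at most $18n\theta^2s^2(\theta s)^{2L}$. This is $o(1)$ by (4). ∎

It now suffices to show that $P_0$ and $P_1$ are indistinguishable: statistically in part (i), and in polynomial time in part (ii).

We next make the label sets finite. Draw pools $\Omega_0,\Omega_1$ of $N=d^{2k+1}$ uniform points each. Under hypothesis $b$, draw the labels other than $*$ uniformly from $\Omega_b$. Averaged over pools, this changes $P_b$ by at most $d^2/N=o(1)$.

The density of a fixed tree in a pool has mean squared error $O(1/N)$, and $\eta^k\ge d^{-k}$. So with probability $1-o(1)$,
$$|t(T,\Omega_0)-t(T,\Omega_1)|\le\eta^k\quad\text{for all trees with }e(T)<k, \tag{5}$$
where $t(T,\Omega_b)$ is the density for the kernel $W_b$ on $\Omega_b$. Fix pools satisfying (5), and let $P_b$ now refer to them. All bounds below are uniform over such pools. In part (ii), the kernel values on the pools that maximize the test's advantage are given as advice.

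### B.2. A Norm That Tracks Tree Densities

Let $\Omega$ be the disjoint union of the pools. For a function $f$ on $\Omega$, let $E_bf$ be its average over $\Omega_b$. For $x\in\Omega_b$, define
$$\bar f(x)=E_bf,\qquad (\mathsf Wf)(x)=E_b[W_b(x,\cdot)f].$$

For a rooted tree $T$, let $f_T(x)\in[0,1]$ be its density in the pool of $x$, with the root fixed at $x$. The one-vertex tree gives $f_T=1$. Multiplying two such functions glues the trees at their roots. Applying $\mathsf W$ attaches a new root by one edge. Also $E_bf_T=t(T,\Omega_b)$.

For $f$ with values in a Euclidean space, define
$$\|f\|_*=\min\Big\{\sum_{e(T)<k}\eta^{-e(T)}|c_T|+\eta^{-k}\max_x|h(x)|\ :\ f=\sum_{e(T)<k}c_Tf_T+h\Big\}.$$

**Lemma 9.** *This norm has the following properties.*

*(a) $\max_x|f(x)|\le\|f\|_*$, with equality for constant $f$.*

*(b) $\|f\otimes g\|_*$ and $\|\langle f,g\rangle\|_*$ are at most $\|f\|_*\|g\|_*$.*

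*(c) $\|\mathsf Wf\|_*\le\eta^{-1}\|f\|_*$.*

*(d) $|E_0f-E_1f|\le2\eta^k\|f\|_*$, and $\|\bar f\|_*\le3\|f\|_*$.*

*(e) For scalar functions, $\|(f_1,\dots,f_d)\|_*\le C\sqrt d\max_j\|f_j\|_*$.*

*(f) For fixed $f$ and a standard Gaussian vector $z$, $\|\langle z,f\rangle\|_*\le\ell\|f\|_*$ except with negligible probability.*

*Proof.* Part (a) holds because $\eta\le1$ and $0\le f_T\le1$.

For (b) and (c), apply the operation to optimal representations. Move each resulting tree with at least $k$ edges into the remainder, where its weight is $\eta^{-k}\le\eta^{-e(T)}$. Terms that involve a remainder stay in the remainder.

The first claim of (d) follows from (5). For the second, write $\bar f$ as the constant $E_0f$ plus a remainder.

For (e), stack optimal representations and use that the number of trees is bounded. For (f), apply the Gaussian tail bound to the polynomially many variables $\langle z,c_T\rangle$ and $\langle z,h(x)\rangle$. ∎

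By (a) and (b), scalar functions form a unital Banach algebra. By (d) and the power series for the exponential and the inverse, the map
$$\Pi(u)=\frac{e^u}{1+\rho\,\overline{(e^u-1)}}$$
is Lipschitz on $\{\|u\|_*\le1/10\}$, with an absolute constant.

### B.3. The Decomposition

Let $R=(R^1,\dots,R^L)$ be $d\times d$ matrices, with rows $R^r_i$. Define functions on $\Omega$ by $p_i^{-1}=0$, $p_i^0=1$ and, for $r\ge1$,
$$g^r=\big(\lambda\rho\,\mathsf W(p_j^{r-1}-p_j^{r-2})\big)_{j\in[d]},\qquad u_i^r=\langle R_i^r,g^r\rangle-\tfrac12|g^r|^2,\qquad p_i^r=\Pi(u_i^1+\dots+u_i^r).$$
These definitions do not involve $b$, and $g^r$ depends only on $R^1,\dots,R^{r-1}$. Put $g^r(*)=0$. Under hypothesis $b$, generate the matrices successively by
$$R_i^r=g^r(x_i)+z_i^r,$$
with independent $z_i^r\sim N(0,I_d)$.

The likelihood of the labels factorizes over $i$. So the labels are independent given $R^1,\dots,R^r$, and the posterior $\pi_i^r$ of $x_i$ gives mass $\rho p_i^r(x)/N$ to each $x\in\Omega_b$.

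**Lemma 10.** *Under either hypothesis, with probability $1-o(1)$, for all $i$ and all $1\le r\le L$,*
$$\|g^r\|_*\le1,\qquad\|p_i^r\|_*\le2,\qquad\|p_i^L-p_i^{L-1}\|_*\le d^{-4}. \tag{6}$$

*Proof.* Let $D_r=\max_i\|p_i^r-p_i^{r-1}\|_*$, so that $D_0=1$. We show by induction that $D_r\le(C\kappa\ell)^r$. By Lemma 9(c,e) and (4),
$$\|g^r\|_*\le C\lambda\rho\sqrt d\,\eta^{-1}D_{r-1}\le C\kappa D_{r-1}.$$
The vector $z_i^r$ is independent of $g^r$. So Lemma 9(a,b,f) gives, except with negligible probability,
$$\|u_i^r\|_*\le\ell\|g^r\|_*+\tfrac32\|g^r\|_*^2\le C\kappa\ell D_{r-1}.$$
The partial sums of the $u_i^r$ thus have norm $o(1)$. The Lipschitz bound for $\Pi$ then gives $D_r\le C\kappa\ell D_{r-1}$. Finally, $\kappa^L\le d^{-5}$. ∎

Extend $W_b$ bilinearly to signed measures, and let $\delta_x$ be the point mass at $x$. For $i<j$, define
$$B^b_{ij}=\sum_{r\le L}(R^r_{ij}+R^r_{ji})-\lambda W_b(\pi_i^{L-1},\pi_j^{L-1}),$$
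$$w_{ij}(x,y)=W_b(\delta_x-\pi_i^L,\ \delta_y-\pi_j^L),\qquad Q_{ij}=\lambda w_{ij}(x_i,x_j).$$
The revealed part $B^b$ is a function of $R$. Let $\tilde P_b$ be the law of $B^b+Z$ under hypothesis $b$.

**Lemma 11.** *The law of $B^b+Q+Z$ is within $o(1)$ of $P_b$.*

*Proof.* By telescoping, $\sum_{r\le L}g^r(x)_j=\lambda W_b(\delta_x,\pi_j^{L-1})$. Bilinearity gives
$$B^b_{ij}+\lambda W_b(\delta_{x_i}-\pi_i^{L-1},\delta_{x_j}-\pi_j^{L-1})+Z_{ij}=\lambda W_b(x_i,x_j)+\sum_{r\le L}(z^r_{ij}+z^r_{ji})+Z_{ij}.$$
The right side has law exactly $P_b$. On the event (6), the middle term on the left differs from $Q$ by $O(d^{-3})$ in Frobenius norm. Given the labels and $R$, such a shift changes the law of $Z$ by $O(d^{-3})$. ∎

**Lemma 12.** *The distance between $\tilde P_0$ and $\tilde P_1$ is $o(1)$.*

*Proof.* We first compare the two laws of $R$. Fix the rounds before $r$, and suppose that $g=g^r$ and all $p_i^{r-1}$ obey the bounds in (6). Under hypothesis $b$, the rows of $R^r$ are conditionally independent. Relative to $N(0,I_d)$, row $i$ has density
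$$\Lambda_b(z)=1+\rho E_b\big[p_i^{r-1}\big(e^{\langle z,g\rangle-|g|^2/2}-1\big)\big].$$
The difference $\Lambda_0-\Lambda_1$ has mean zero. By Lemma 9(b,d), its Hermite component of degree $j\ge1$ has $L^2$ norm
$$\frac{\rho\,\big|(E_0-E_1)[p_i^{r-1}g^{\otimes j}]\big|}{\sqrt{j!}}\le\frac{4\rho\eta^k}{\sqrt{j!}}.$$
Hypercontractivity gives $\|\Lambda_0-\Lambda_1\|_4\le C\rho\eta^k$.

The function $\Lambda_1$ is a mixture of functions $e^{\langle z,v\rangle-|v|^2/2}$ with $|v|\le1$. So $\mathbb E\Lambda_1^{-2}\le e^3$ by Jensen's inequality. By Cauchy–Schwarz, the $\chi^2$ divergence for one row is at most $C\rho^2\eta^{2k}$.

By (4), the Kullback–Leibler divergence for the whole round is at most $Cd\rho^2\eta^{2k}\le C\kappa^{2k}=o(1)$. Coupling the $L$ rounds in turn and using Lemma 10, we see that the two laws of $R$ are within $o(1)$.

Now fix one $R$ satisfying (6). We have $W_b(\pi_i^{L-1},\pi_j^{L-1})=\rho^2E_b[p_i^{L-1}\mathsf Wp_j^{L-1}]$. Hence Lemma 9(b,c,d) and (4) give
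$$|B^0-B^1|\le8\lambda\rho^2d\,\eta^{k-1}\le8\kappa^{k+1}=o(1).$$
Adding $Z$ completes the proof. ∎

It remains to compare $Q+Z$ with $Z$ for a fixed $R$ satisfying (6). The labels are then independent, with $\mathbb P(x_i\ne*)\le2\rho$. Each kernel $w_{ij}$ is *centered*: it has mean zero in either argument when the other is fixed. With $v(x)=1\{x\ne*\}+2\rho$,
$$|w_{ij}(x,y)|\le v(x)v(y),\qquad v\le3,\qquad\mathbb Ev(x_i)^2\le12\rho. \tag{7}$$

We use a standard symmetrization (de la Peña & Giné, 1999). Let $\xi_i$ be independent, with independent copies $\xi_i'$, and let $h_{ij}$ be centered kernels, possibly matrix-valued. Put
$$\tilde h_{ij}=h_{ij}(\xi_i,\xi_j)-h_{ij}(\xi_i',\xi_j)-h_{ij}(\xi_i,\xi_j')+h_{ij}(\xi_i',\xi_j').$$
For convex $F$ and independent signs $\varepsilon_i$,
$$\mathbb EF\Big(\sum_{i<j}h_{ij}(\xi_i,\xi_j)\Big)\le\mathbb EF\Big(\sum_{i<j}\varepsilon_i\varepsilon_j\tilde h_{ij}\Big). \tag{8}$$
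Indeed, Jensen's inequality replaces $h$ by $\tilde h$, and exchanging $\xi_i$ with $\xi_i'$ flips the sign of every term that involves $i$.

### B.4. Proof of Part (i)

Here $\lambda^2s\to0$. Let $\mathcal E$ be the event that at most $4s$ labels differ from $*$. It has probability $1-o(1)$. Let $x'$ be an independent copy of $x$, and set
$$U=\sum_{i<j}w_{ij}(x_i,x_j)\,w_{ij}(x_i',x_j').$$
If the labels are conditioned on $\mathcal E$, the $\chi^2$ divergence of $Q+Z$ from $Z$ is
$$\mathbb P(\mathcal E)^{-2}\,\mathbb E\big[e^{\lambda^2U}1\{x,x'\in\mathcal E\}\big]-1. \tag{9}$$

The summands of $U$ are centered kernels in $\xi_i=(x_i,x_i')$. By (7), their symmetrizations are bounded by $V_iV_j$, for independent bounded $V_i$ with $\mathbb EV_i^2\le C\rho$. For $p\ge2$, (8), hypercontractivity and Bernstein's inequality give
$$\|U\|_p\le p\,\Big\|\sum_iV_i^2\Big\|_p\le Cp(s+p).$$
When $x,x'\in\mathcal E$, we also have $|U|\le Cs^2$ by (7). Use the first bound for $p\le s$ and the second for $p>s$. Together with $\|U\|_1\le\|U\|_2$, this gives
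$$\mathbb E\big[|U|^p1\{x,x'\in\mathcal E\}\big]\le(Cps)^p\quad\text{for all integers }p\ge1.$$
Expanding the exponential shows that (9) is at most $O(\lambda^2s)+o(1)=o(1)$.

By Lemma 11, $P_b$ is within $o(1)$ of $\tilde P_b$. Lemmas 12 and 8 now prove part (i). ∎

### B.5. Proof of Part (ii)

Let $K=\lceil\sqrt d\rceil$ and $m=\lceil K^{1+\delta/4}\rceil$. Then $m\asymp\sqrt d/\kappa$, so
$$\rho m\ge c/\kappa,\qquad\lambda\rho m\le C\kappa. \tag{10}$$

**Lemma 13.** *Given $b$ and an $R$ satisfying (6), a polynomial-time map sends the null and the alternative of Conjecture 1 to within $o(1)$ of the laws of $Z$ and $Q+Z$, respectively. The error is uniform in $R$.*

*Proof.* Partition $[d]$ into $K$ intervals of size at most $K$, called blocks, one for each part of the input graph. For labels $y$ on a block $I$, let $Q_I(y)=(\lambda w_{ij}(y_i,y_j))_{i<j\in I}$.

*Step 1: Gaussian inputs.* For $\mu=1/\ell$, a polynomial-time rejection kernel sends a fair bit to $N(0,1)$ and the bit $1$ to $N(\mu,1)$, each with error $O(d^{-10})$ (Ma & Wu, 2015; Brennan et al., 2018; see Lemma 6 of Bresler & Jiang, 2023). Apply it to all pairs of vertices in different parts.

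Up to total error $o(1)$, we obtain independent vectors $\zeta_{IJ}\in\mathbb R^{m^2}$, one for each pair of blocks $I<J$. They are standard Gaussian under the null. If the clique has vertex $a_I$ in part $I$, their means are $\mu e_{(a_I,a_J)}$.

*Step 2: Entries within blocks.* Do the following independently for each block $I$.

1. Draw candidate label vectors $y_I^1,\dots,y_I^m$ independently from $\bigotimes_{i\in I}\pi_i^L$.
2. Draw $a_0$ uniformly from $[m]$, and output $Y_I=Q_I(y_I^{a_0})+Z_I$.
3. Draw $\sigma_I(1),\dots,\sigma_I(m)$ independently from the posterior of $a_0$ given $Y_I$ and the candidates.

For each fixed $a$, the pair $(y_I^{\sigma_I(a)},Y_I)$ has exactly the law of $(x_I,Q_I(x_I)+Z_I)$.

*Step 3: Entries between blocks.* Let $\Phi_{IJ}$ have rows $(i,j)\in I\times J$, columns $(a,a')\in[m]^2$, and entries $w_{ij}(y_i^a,y_j^{a'})$. Let column $(a,a')$ of $\Psi_{IJ}$ be $\lambda/\mu$ times column $(\sigma_I(a),\sigma_J(a'))$ of $\Phi_{IJ}$. Abort if some $\|\Psi_{IJ}\|>1$. Otherwise, output
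$$Y_{IJ}=\Psi_{IJ}\zeta_{IJ}+N\big(0,\ \mathrm{Id}-\Psi_{IJ}\Psi_{IJ}^\top\big).$$

*The map rarely aborts.* By (7), (10) and Bernstein's inequality, except with negligible probability every candidate satisfies
$$|Q_I(y)|\le\lambda\sum_{i\in I}v(y_i)^2\le C\lambda\rho m\le C\kappa. \tag{11}$$
All the log-likelihoods $\langle Y_I,Q_I(y_I^a)\rangle-|Q_I(y_I^a)|^2/2$ are then $O(\kappa\ell)$, except with negligible probability. So the posterior in Step 2 has masses at most $2/m$. By a binomial tail bound, each $\sigma_I$ takes each value at most $\ell$ times, again except with negligible probability. Consequently $\|\Psi_{IJ}\|\le\lambda\ell^2\|\Phi_{IJ}\|$.

The matrix $\Phi_{IJ}$ is a sum of centered matrix-valued kernels in the independent variables $y_i^a$. Apply (8) with $F(\Phi)=\operatorname{tr}(\Phi\Phi^\top)^p$ and $p=\lceil\ell\rceil$. The symmetrized entries are $\varepsilon_{ia}\varepsilon_{ja'}\tilde h_{ia,ja'}$, where $|\tilde h_{ia,ja'}|\le V_{ia}V_{ja'}$. Here the $V_{ia}\in[0,6]$ are independent, with $\mathbb EV_{ia}^2\le48\rho$.

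In the expansion of the trace, every product of signs has expectation zero or one. So replacing $\tilde h_{ia,ja'}$ by $V_{ia}V_{ja'}$ can only increase the expectation. The resulting matrix is $U_I\otimes U_J$, where $U_I=(\varepsilon_{ia}V_{ia})_{i\in I,\,a\in[m]}$. The matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbb P(\|U_I\|\ge x)\le2m\exp\Big(-\frac{x^2}{96\rho m+4x}\Big).$$
Since $\rho m\ge\ell$, it follows that $\mathbb E\|U_I\|^{2p}\le(C\rho m\ell)^p$. Hence $\mathbb E\|\Phi_{IJ}\|^{2p}\le K^2(C\rho m\ell)^{2p}$. By Markov's inequality, $\|\Phi_{IJ}\|\le\rho m\ell^2$ except with negligible probability. Thus all $\|\Psi_{IJ}\|\le C\kappa\ell^4<1$ with probability $1-o(1)$.

*The planted case.* Fix the clique, and put $x_I=y_I^{\sigma_I(a_I)}$. Given the randomness of Step 2, and unless the map aborts, the $Y_{IJ}$ are independent Gaussian vectors with identity covariance and means $(\lambda w_{ij}(x_i,x_j))_{i\in I,j\in J}$. By the last sentence of Step 2, the whole output is within $o(1)$ of the law of $Q+Z$.

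*The null case.* Given the randomness of Step 2, and unless the map aborts, the $Y_{IJ}$ are independent standard Gaussian vectors. It remains to compare the independent arrays $Y_I$ with noise.

Let $H=\langle Q_I(x),Q_I(x')\rangle$ for independent label vectors $x,x'$. Centering and (7) give $\mathbb EH=0$ and
$$\mathbb EH^2=\lambda^4\sum_{i<j\in I}(\mathbb Ew_{ij}^2)^2\le C\lambda^4K^2\rho^4.$$
Condition the labels on (11), which has negligible cost and makes $|H|\le1$. Since $e^H\le1+H+H^2$ in this range, the $\chi^2$ divergence of $Y_I$ from noise is at most $C\lambda^4K^2\rho^4$ plus a negligible term. The sum over all blocks is at most $C(\lambda\rho K)^4/K+o(1)=o(1)$. This bounds the joint Kullback–Leibler divergence. ∎

To finish, generate $R$ under hypothesis $b$ using auxiliary labels, and discard those labels. The posteriors are computable in polynomial time because the pools have polynomial size. Apply Lemma 13 and add $B^b$. By Lemmas 10 and 11, this sends the two hypotheses of Conjecture 1 to within $o(1)$ of $\tilde P_b$ and $P_b$.

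Hence every polynomial-time algorithm has advantage $o(1)$ between $P_b$ and $\tilde P_b$, for each $b$. By Lemma 12, the same holds between $P_0$ and $P_1$. Lemma 8 proves part (ii). ∎

## C. Proof of Theorem 5

If $k<\infty$, let $\mathcal F$ be the set of trees with between one and $k$ edges. Otherwise, compactness of $\mathcal W_0\times\mathcal W_1$ gives a finite family $\mathcal F$ of connected graphs whose densities separate the two sets.

In both cases, the vectors $(t(F,W))_{F\in\mathcal F}$ for the two hypotheses form disjoint compact sets. For small $\gamma$, the vectors arising from $\mathcal G_0$ and $\mathcal G_1$ remain a fixed distance apart. It suffices to estimate them to a small constant accuracy, uniformly over $\mathcal G(s)$, and to compare the estimate with fixed finite nets.

The mean of $\hat\Xi$ is $\Xi=A-\theta A^2+\theta^2A^3-\cdots$. It is supported on $S\times S$, and $\max_{ij}|\Xi_{ij}-A_{ij}|=O(\theta s)=o(1)$. The probabilistic bounds below hold with probability $1-o(1)$.

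**The case $s^2<d$.** Here $\tau_{\rm comp}=1$. Bernstein's inequality gives $\max_{ij}|\hat\Xi_{ij}-\Xi_{ij}|\le C\sqrt{\ell/(n\theta^2)}=o(1)$. So the entrywise test recovers $A$.

**The case $s^2\ge d$ and $k<\infty$.** The mean of (3) is $t(T,W_G)+o(1)$. The errors $\hat\Xi^{(i)}-\Xi$ are independent and centered. For every matrix $\Gamma$,
$$\mathbb E\langle\Gamma,\hat\Xi^{(i)}-\Xi\rangle^2\le C|\Gamma|^2/(n\theta^2).$$
Expand (3) according to the set $D$ of edges that carry an error. The term for a nonempty $D$ is the inner product of a deterministic tensor with the tensor product of those errors. The deterministic tensor has at most $d^{v(D)}$ nonzero entries. Each is $O(s^{-v(D)})$, because every vertex outside $D$ must map into $S$.

The covariance of the tensor product is the tensor product of the covariances. Also $v(D)\ge j+1$ for $j=|D|$, since $D$ is a forest. So the term has second moment at most
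$$C(n\theta^2)^{-j}M^{-v(D)}\le C\big(n\theta^2M^{1+1/j}\big)^{-j}.$$
This tends to zero for every $j\le k$.

**The case $s^2\ge d$ and $k=\infty$.** Since $n\theta^2M\to\infty$ and $\theta s\to0$,
$$\|\hat\Xi-\Xi\|\le C\theta^{-1}\big(\sqrt{d/n}+d/n\big)=o(s).$$
The matrix $A$ is feasible in the spectral test, so the solution $a$ satisfies $\|a-A\|=o(s)$. Let $\hat S$ be the set of retained rows, and let $U=S\cup\hat S$. Then $|U|\le2s/\beta$. The counting lemma on $U$ gives
$$\hom(F,a_{U\times U})=\hom(F,A)+o(s^{v(F)}).$$

Passing from $U$ to $\hat S$ deletes entries of total sum at most $2\beta s^2$. Make this change one edge of $F$ at a time, and sum over the other vertices along a spanning tree that contains that edge. Row sums are at most $s$, so $\hom(F,\cdot)$ changes by at most $2e(F)\beta s^{v(F)}$. A small $\beta$ gives the required accuracy.

**The information-theoretic bound.** It remains to treat $n\theta^2s/\ell\to\infty$. Bernstein's inequality and a union bound over at most $(d+1)^{4s}$ pairs give
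$$\max_{|U|,|V|\le2s}|1_U^\top(\hat\Xi-\Xi)1_V|\le\frac{Cs}\theta\Big(\sqrt{\frac{s\ell}n}+\frac{s\ell}n\Big)=o(s^2).$$
Thus the scan estimator satisfies $|1_U^\top(\hat A-A)1_V|=o(s^2)$ uniformly over these pairs. Together, $A$ and $\hat A$ are supported on at most $2s$ vertices, so the counting lemma completes the proof. ∎

## D. Proof of Theorem 7

Since $k\ge2$, there are $W_b\in\mathcal W_b$ with equal edge densities. Use the priors of §B.1, without pools. They have the same mean adjacency matrix $\bar A$.

Let $\mathbb E_\varnothing$ denote expectation under $X\sim N(0,I)$. For a query $q$, put
$$\sigma^2=\operatorname{Var}_\varnothing(q),\qquad\Gamma=\tfrac12\mathbb E_\varnothing[q\cdot(XX^\top-I)],\qquad a(q)=\mathbb E_\varnothing q-\theta\langle\Gamma,\bar A\rangle.$$
Cauchy–Schwarz gives $|\Gamma|\le\sigma$. The oracle answers $a(q)$ when this is within the tolerance (2), and answers $\mathbb E_Gq$ otherwise.

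The answers $a(q)$ do not depend on $G$. Given the algorithm's randomness, they determine a fixed list of polynomially many queries. It therefore suffices to show that, for each fixed $q$, the event that $G\in\mathcal G(s)$ and $a(q)$ is invalid has negligible prior probability.

*Linearization.* Put $\beta=\theta s$, so that $\beta^2\le d^{1-\delta}/n\le d^{-\delta}/\sqrt n$. For $G\in\mathcal G(s)$, the likelihood ratio of one sample is $\Lambda=\det(I+\theta A)^{1/2}e^\zeta$, where $\zeta=-\theta X^\top AX/2$.

Since $\operatorname{tr}A=0$ and $|A|\le s$, the determinant is $1+O(\beta^2)$. For the same reasons, $\zeta$ is centered under $N(0,I)$, with $\|\zeta\|_p\le Cp\beta$. Thus $\Lambda-1-\zeta$ is centered and has $L^2$ norm $O(\beta^2)$. It follows that
$$\big|\mathbb E_Gq-\mathbb E_\varnothing q+\theta\langle\Gamma,A\rangle\big|\le C\sigma\beta^2=o(\sigma/\sqrt n).$$

*Concentration.* Split $\langle\Gamma,A-\bar A\rangle$ into three parts, and let $p\ge2$.

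- The fluctuation of the edges given the labels has $L^p$ norm at most $C\sqrt p\,|\Gamma|$, by Hoeffding's inequality.
- The part linear in the labels is a sum of independent centered terms bounded by $2\rho|\sum_{j\ne i}\Gamma_{ij}|$. Its norm is at most $C\sqrt{pM}\,|\Gamma|$.
- The rest is a sum of centered kernels bounded by $C|\Gamma_{ij}|$. Its norm is at most $Cp|\Gamma|$, by (8) and hypercontractivity.

Take $p=\ell^2$. Except with negligible probability,
$$\theta|\langle\Gamma,A-\bar A\rangle|\le C\ell^2\theta\sqrt M\,\sigma=o(\sigma/\sqrt n).$$
Hence $|\mathbb E_Gq-a(q)|=o(\sigma/\sqrt n)$, with a rate that does not depend on $q$.

*Comparison with the tolerance.* We have $\mathbb P_\varnothing(\Lambda<1/2)\le\mathbb P_\varnothing(|\zeta|>1/2)\le C\beta^4\le C/n$. Therefore
$$\sigma^2\le\mathbb E_\varnothing(q-\mathbb E_Gq)^2\le2\operatorname{Var}_G(q)+C/n\le2\big(1-(\mathbb E_Gq)^2\big)+C/n.$$
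So $\sigma/\sqrt n$ is at most a constant multiple of (2), and $a(q)$ is valid for all large $d$. ∎
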